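# Exact Minimax Rates for Multimodal Contrastive Learning and the Role of the Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive pretraining with the InfoNCE loss estimates the pointwise mutual information (PMI) of two modalities. For $\alpha$-Hölder PMI, the existing guarantee exceeds the minimax rate by a power of $\log n$, and it requires unnormalized encoders and fixed disjoint batches. We remove the logarithm and both restrictions. Our main result determines the minimax error of CLIP scores with unit-norm embeddings jointly in the sample size $n$, the embedding dimension $p$ and the temperature $\tau$. If the modalities have total dimension $d$ and the smaller one has dimension $k>2\alpha$, this error has exact order
$$n^{-2\alpha/(2\alpha+d)}+p^{-2\alpha/k}+\tau^{4\alpha/(k-2\alpha)}.$$
The last term disappears when $k<2\alpha$. At $k=2\alpha$ it becomes $e^{-\Theta(1/\tau)}$ for odd $k$ and $e^{-\Theta(1/\tau^2)}$ for even $k$. InfoNCE minimization over ReLU encoders attains these rates for every batch size, with or without reshuffling. We also prove an oracle inequality with leading constant one, and show that reshuffled stochastic gradient descent on a linear head attains the minimax rate in $n$.

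## 1 Introduction

CLIP (Radford et al., 2021) embeds images and texts on a unit sphere, divides their inner product by a temperature, and minimizes the InfoNCE loss (Oord et al., 2018). The population minimizer of this loss is the PMI, up to a constant. Pretraining is therefore a nonparametric estimation problem.

Anonymous (2026), referred to below as [A], developed the finite-sample theory of this problem. Theorem 4.2 of [A] is a fast-rate oracle inequality with leading constant $5/3$. Theorem 4.5 of [A] deduces the squared error $(\log^3 n/n)^{2\alpha/(2\alpha+d)}$ for Hölder PMI, against a lower bound of $n^{-2\alpha/(2\alpha+d)}$.

Besides the logarithmic gap, two questions remain. The encoders in [A] are not normalized, so the temperature can be absorbed into the weights. The theory therefore does not say whether the normalized score used in practice can be optimal. The batches are also fixed and disjoint, and [A] leaves reshuffling and stochastic optimization open. We make the following contributions.

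- **An exact oracle inequality.** A two-step InfoNCE estimator has leading constant $1$, and the ordinary minimizer has constant $1+\gamma$ for any $\gamma>0$. Both bounds allow overlapping batches (Theorem 4.1).
- **The exact rate.** Both network classes of [A] attain $n^{-2\alpha/(2\alpha+d)}$ (Theorem 4.2).
- **The exact cost of normalization.** We prove matching upper and lower bounds in $(n,p,\tau)$ for every $\alpha$ (Theorems 4.3 and 4.4). At a small fixed temperature, normalized CLIP is minimax optimal if $\alpha>k/2$. If $\alpha\le k/2$, it is inconsistent for some Hölder PMI, whatever the encoders and the training method.
- **Reshuffled SGD.** With fixed features and a trained linear head, polynomially many steps give the exact rate (Proposition 4.6).

## 2 Related work

**Statistical theory of contrastive learning.** Oko et al. (2025), Lin & Mei (2025), Li et al. (2026a) and Whiteley (2026) prove generalization bounds for contrastive losses. The closest work is [A]. We follow its plan of combining curvature of the loss with concentration under replacement of a pair.

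**Network approximation.** Nagler (2026) obtains logarithm-free regression rates for fully connected ReLU networks by bit extraction. Together with Corollary 4.3 of [A], his approximation theorem already yields the joint-input, fixed-batch case of our Theorem 4.2. Our construction is different and also controls the norms of the embeddings. It combines level-dependent quantization, in the tradition of Birman & Solomyak (1967), with a matrix factorization of Lupanov (1956).

**Expressivity of dual encoders.** The term $p^{-2\alpha/k}$ is the classical rate of low-rank approximation of smooth kernels, and $k/2$ is the classical smoothness threshold for trace-class kernels (Birman & Solomyak, 1977). We claim neither as new. Li et al. (2026b) prove approximation upper bounds for PMI, including this dependence on $p$ for $\alpha\le1$. They also realize inner products as cosine scores using two extra coordinates, as we do. Stuart & Wolf (2026) exhibit an obstruction for normalized CLIP in very low embedding dimension. We know of no earlier minimax rate for PMI estimation as a function of the temperature.

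**Aggregation.** Our two-step estimator adapts greedy $Q$-aggregation (Dai et al., 2012) and is related to the star algorithm (Audibert, 2007). Our complexity measure has the form used by Rakhlin et al. (2017).

## 3 Problem setup

### 3.1 InfoNCE loss and batch designs

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with law $P$, and put $Q=P_X\otimes P_Y$. Fix $2\le K\le n$. For a score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and an index set $I$ of size $K$, let
$$\ell_K(s;Z_I)=\frac1{2K}\sum_{i\in I}\Big[\log\frac1K\sum_{j\in I}e^{s(X_i,Y_j)}+\log\frac1K\sum_{j\in I}e^{s(X_j,Y_i)}-2s(X_i,Y_i)\Big],$$
and let $L_K(s)=\mathbb E\,\ell_K(s;Z_I)$.

A *balanced design* is a family of weights $w_I\ge0$, chosen independently of the data, with $\sum_{I\ni i}w_I=1$ for every $i$. Then $\sum_Iw_I=n/K$, and we set
$$\widehat L(s)=\frac Kn\sum_Iw_I\,\ell_K(s;Z_I),\qquad \widehat s\in\arg\min_{s\in\mathcal S}\widehat L(s).$$
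A single partition gives the estimator of [A]. Other examples are the average over any number of reshuffled epochs, cyclic sliding windows, and the *complete design*, which weights all $K$-subsets equally. Minimizers are assumed to exist and to be measurable.

### 3.2 Pointwise mutual information and error measures

The PMI is $s^\star=\log(dP/dQ)$. Write
$$\sigma^2(s,t)=\mathrm{Var}_Q(s-t),\qquad \mathrm{Err}_Q(s)=\sigma^2(s,s^\star),\qquad \mathcal E_K(s)=L_K(s)-L_K(s^\star).$$
Our upper bounds use the same boundedness condition as [A].

**Assumption 3.1.** *The PMI and all scores in $\mathcal S$ are bounded in absolute value by $M_0$.*

For scores bounded by $M_0$, we have $\mathcal E_K(s)\asymp\mathrm{Err}_Q(s)$ with constants depending only on $M_0$ (Lemma A.1).

## 4 Finite-sample guarantees

### 4.1 An exact oracle inequality

Let $H(\epsilon)$ be the logarithm of the smallest size of a sup-norm $\epsilon$-net of $\mathcal S$ with centers in $\mathcal S$. Define
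$$r_n(\mathcal S)=\inf_{\epsilon>0,\ \ell\in\mathbb N_0}\Big\{\epsilon^2+\frac{H(\epsilon)}n+2^{-\ell}\epsilon+\sum_{j=1}^{\ell}2^{-j}\epsilon\sqrt{\frac{H(2^{-j}\epsilon)}n}\Big\}.\tag{1}$$
For a finite class, $r_n(\mathcal S)\le\log|\mathcal S|/n$. The two-step estimator is
$$\widetilde s=\frac{\widehat s+\widehat t}2,\qquad \widehat t\in\arg\min_{t\in\mathcal S}\Big\{2\widehat L\Big(\frac{\widehat s+t}2\Big)+\widehat L(t)\Big\}.$$
If $\mathcal S$ consists of normalized dual encoders, then $\widetilde s$ is one too, at the same temperature: concatenate the embeddings and divide by $\sqrt2$.

**Theorem 4.1.** *Suppose Assumption 3.1 holds. Fix a balanced design, $\eta\in(0,1)$ and $\gamma\in(0,1]$, and put $\rho=r_n(\mathcal S)+\log(e/\eta)/n$. Each of the following holds with probability at least $1-\eta$, with $C$ depending only on $M_0$.*

*(a) For all $t\in\mathcal S$,*
$$\mathcal E_K(t)\le(1+\gamma)\inf_{\mathcal S}\mathcal E_K+2\{\widehat L(t)-\widehat L(\widehat s)\}+C\rho/\gamma.$$

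*(b) The two-step estimator satisfies $\mathcal E_K(\widetilde s)\le\inf_{\mathcal S}\mathcal E_K+C\rho$.*

Appendix B contains the proof. Section 4.5 shows that $\rho$ is at most a constant multiple of the remainder in [A].

### 4.2 ReLU networks and the exact rate for Hölder PMI

Let $\mathcal X=[0,1]^{d_X}$ and $\mathcal Y=[0,1]^{d_Y}$ with $d_X,d_Y\ge1$. Put
$$d=d_X+d_Y,\qquad k=\min\{d_X,d_Y\},\qquad\psi_n=n^{-2\alpha/(2\alpha+d)}.$$
Write $\alpha=r+\beta$ with $r=\lceil\alpha\rceil-1$. The norm $\|h\|_{C^\alpha}$ is the sum of the sup norms of the derivatives of order at most $r$ and the $\beta$-Hölder seminorms of those of order $r$. Let $\mathcal P$ be the set of laws, with arbitrary marginals, such that $\|s^\star\|_{C^\alpha}\le M$. Fix $M_0\ge M+1$.

We use the ReLU networks of [A], with depth at most $L$, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B$. Each class below consists of the scores of the stated form with $\|s\|_\infty\le M_0$.

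- $\mathcal S_{\rm net}$: scalar networks of $(x,y)$.
- $\mathcal S_{\rm IP}$: scores $\langle f(x),g(y)\rangle/\tau$, where $f,g$ are networks with $p$ outputs.
- $\mathcal S_{\cos}$: scores $\langle f(x),g(y)\rangle/(\tau\|f(x)\|_2\|g(y)\|_2)$, where in addition $\|f\|_2,\|g\|_2\ge1/n$ everywhere.

The first two are the classes of [A]. Throughout, the depth $L$ is constant and
$$W=S=\big\lceil A_0\,n^{d/(2\alpha+d)}/\log n\big\rceil,\qquad B=n^{A_0},\qquad 2\le p\le S.\tag{2}$$
In the next two theorems, $L,A_0,n_0$ and $\tau_0\in(0,1]$ are suitable constants depending only on $(\alpha,d_X,d_Y,M)$. The constant $C$ may also depend on $M_0$.

**Theorem 4.2.** *Let $n\ge n_0$ and $P\in\mathcal P$. Take $\mathcal S=\mathcal S_{\rm net}$, or take $\mathcal S=\mathcal S_{\rm IP}$ with $p\ge n^{k/(2\alpha+d)}$ and $\tau\in[1/n,n]$. For every batch size and balanced design, with probability at least $1-\eta$,*
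$$\mathrm{Err}_Q(\widehat s)\le C\Big\{n^{-2\alpha/(2\alpha+d)}+\frac{\log(1/\eta)}n\Big\}.$$

Theorem 4.6 of [A] states that every estimator based on $n$ pairs has $\sup_{P\in\mathcal P}\mathbb E\,\mathrm{Err}_Q\ge c\psi_n$. Theorem 4.2 is therefore optimal up to a constant.

### 4.3 Normalized encoders and the temperature

The table defines the temperature term $\Phi$, the required inverse temperature $t_n$, and a quantity $\Gamma_J$ used in the proofs.

| Regime | $\Phi(\tau)$ | $t_n$ | $\Gamma_J$ |
|---|---|---|---|
| $2\alpha<k$ | $\tau^{4\alpha/(k-2\alpha)}$ | $n^{(k-2\alpha)/(4\alpha+2d)}$ | $2^{J(k/2-\alpha)}$ |
| $2\alpha=k$, $k$ odd | $e^{-1/\tau}$ | $\log n$ | $J$ |
| $2\alpha=k$, $k$ even | $e^{-1/\tau^2}$ | $\sqrt{\log n}$ | $\sqrt J$ |
| $2\alpha>k$ | $0$ | $1$ | $1$ |

**Theorem 4.3.** *Let $n\ge n_0$, $P\in\mathcal P$, $\tau\in[1/n,\tau_0]$ and $\mathcal S=\mathcal S_{\cos}$. For every batch size and balanced design, with probability at least $1-\eta$,*
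$$\mathrm{Err}_Q(\widehat s)\le C\Big\{\psi_n+p^{-2\alpha/k}+\Phi(C\tau)+\frac{\log(1/\eta)}n\Big\}.$$

Both upper bounds are proved in Appendix C.3.

**Minimax optimality.** Let $\mathcal C(p,\tau)$ consist of all scores $\langle f(x),g(y)\rangle/\tau$, where $f,g$ are arbitrary measurable maps into the unit ball of $\mathbb R^p$. This class includes normalized scores with any learned temperature of at least $\tau$, and it is not subject to Assumption 3.1. Define
$$\mathfrak M(n,p,\tau)=\inf_{\check s}\ \sup_{P\in\mathcal P}\mathbb E\,\mathrm{Err}_Q(\check s),$$
where the infimum runs over all estimators with values in $\mathcal C(p,\tau)$.

**Theorem 4.4.** *There is $c=c(\alpha,d_X,d_Y,M)>0$ such that, for all $n,p\ge1$ and $\tau\in(0,1]$,*
$$\mathfrak M(n,p,\tau)\ge c\{\psi_n+p^{-2\alpha/k}+\Phi(c\tau)\}.$$
*Moreover, for each such $\tau$ there is one $P\in\mathcal P$, with uniform marginals, such that*
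$$\min\{\mathrm{Err}_Q(s),\mathcal E_K(s)\}\ge c\,\Phi(c\tau)\qquad\text{for all }p\ge1,\ s\in\mathcal C(p,\tau),\ K\ge2.$$

Appendix C.4 contains the proof. The second statement shows that the obstruction is visible in the InfoNCE loss itself.

**Corollary 4.5.** *For all $n,p\ge1$ and $\tau\le\tau_0$,*
$$c\{\psi_n+p^{-2\alpha/k}+\Phi(c\tau)\}\le\mathfrak M(n,p,\tau)\le C\{\psi_n+p^{-2\alpha/k}+\Phi(C\tau)\}.$$
*In particular, the rate $\psi_n$ is attained when $p\ge n^{k/(2\alpha+d)}$ and $1/\tau\ge C't_n$, for a large constant $C'$. If $p=o(n^{k/(2\alpha+d)})$ or $1/\tau=o(t_n)$, then $\mathfrak M/\psi_n\to\infty$.*

*Proof.* Integrate the tail bound in Theorem 4.3. If $p>S$ or $\tau<1/n$, replace them by $S$ or $1/n$. This shrinks $\mathcal C(p,\tau)$, and the corresponding terms are already $O(\psi_n)$. If $p=1$ or $n<n_0$, use the zero score. The lower bound is Theorem 4.4, and the thresholds follow by comparing each term with $\psi_n$. ∎

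### 4.4 Stochastic gradient descent with reshuffling

Let $J=\lfloor\log_2 n/(2\alpha+d)\rfloor$. Appendix C.1 defines explicit piecewise-polynomial features $U=(U_i)_{0\le i\le J}$ and $V=(V_j)_{0\le j\le J}$, and a constant $C_0$. Consider the dual encoder $s_\Theta(x,y)=\langle U(x),\Theta V(y)\rangle$. Constrain the entries of block $\Theta_{ij}$ to be at most $C_02^{-\alpha\max(i,j)}$ in absolute value.

**Proposition 4.6.** *Let $K$ divide $n$. Starting from $\Theta=0$, run projected SGD on $\ell_K$ with step size $K/n^2$ for $n^2$ epochs, reshuffling uniformly before each epoch. Let $\overline\Theta$ be the average of the iterates at the starts of the epochs. Then*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{Err}_Q(s_{\overline\Theta})\le C\psi_n.$$

The projection is coordinatewise clipping. Appendix D contains the proof.

### 4.5 Comparison with related work

**Remainder terms.** Whenever the critical radius $\delta_n$ of [A] is nontrivial, meaning $\delta_n^2\le4M_0$, its defining inequality (35) there implies
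$$\int_0^{\delta_n}\sqrt{H(u)}\,du\le C\sqrt n\,\delta_n^2,\qquad\log(e/\eta)\le Cn\delta_n^2.$$
Taking $\epsilon=\delta_n$ and $\ell\to\infty$ in (1) gives $\rho\le C\delta_n^2$. Theorem 4.1(b) thus replaces $5/3$ by $1$ without increasing the order of the remainder. It also applies when the entropy integral diverges.

**Bounded scores versus bounded embeddings.** A normalized score has range in $[-1/\tau,1/\tau]$, which limits what it can represent (Whiteley, 2026). Theorem 4.4 describes a different effect, since its hard PMIs lie well inside this range. Unit-norm embeddings bound the trace norm of the score by $1/\tau$. Resolving a Hölder function at scale $2^{-J}$ can require trace norm of order $\Gamma_J$.

## 5 Implications for representation learning and zero-shot classification

Appendix D of [A] proves two deterministic inequalities for scores $s=\langle f,g\rangle/\tau$ satisfying Assumption 3.1. The information loss satisfies
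$$I(X;Y)-I(f(X);Y)\le\tfrac12e^{2M_0}\,\mathrm{Err}_Q(s).$$
For zero-shot logits $b_c+\int s(x,y)\,\nu_c(dy)$ with prompt laws $\nu_c$, the excess cross-entropy is at most twice its value at $s^\star$, plus
$$\tfrac34\,\mathrm{Err}_Q(s)\sum_c\|d\nu_c/dP_Y\|_{L^2(P_Y)}^2.$$
By Theorems 4.2 and 4.3, both estimation terms are $O(\psi_n)$ when the last sum is finite. This now covers reshuffled batches, and normalized embeddings above the thresholds of Corollary 4.5.

## 6 Discussion

For Hölder PMI, the sample size, embedding dimension and temperature contribute three separate terms to the minimax error. Batch size and balanced reshuffling do not affect its order.

Some limitations remain. At $2\alpha=k$, the temperature term is determined only up to a constant in the exponent. As in [A], the tuning uses $\alpha$, the constants grow exponentially in $M_0$, and the network results concern empirical minimizers. Proposition 4.6 answers the optimization question of [A] only for a trained linear head.

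## A Properties of the population loss

In Appendices A and B, constants depend only on $M_0$. For a bounded function $\Delta$, write $\Delta_{ij}=\Delta(X_i,Y_j)$. Let $\pi_{ij}\propto e^{s(X_i,Y_j)}$ be the row softmax weights of a score $s$ on the batch $\{1,\dots,K\}$. Every statement about rows has a counterpart for columns.

If $\|s\|_\infty\le M_0$, then $c/K\le\pi_{ij}\le C/K$. For $j<l$, the law of $(X_1,Y_j,Y_l)$ has density in $[e^{-M_0},e^{M_0}]$ with respect to $P_X\otimes P_Y\otimes P_Y$. Hence, for $a\in\{1,2\}$,
$$\mathbb E\sum_{j<l}\pi_{1j}\pi_{1l}|\Delta_{1j}-\Delta_{1l}|^a\asymp\int|\Delta(x,y)-\Delta(x,y')|^a\,P_X(dx)P_Y(dy)P_Y(dy').\tag{3}$$

The weights $\pi^\star$ of $s^\star$ satisfy
$$\mathbb E\mu^\star=\mathbb E\Delta_{11},\qquad\text{where }\mu^\star=\sum_j\pi^\star_{1j}\Delta_{1j}.\tag{4}$$
To see this, put $q_j=e^{s^\star(X_1,Y_j)}$, and let $\mathbb E_0$ make $X_1,Y_1,\dots,Y_K$ independent. By exchangeability,
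$$\mathbb E\mu^\star=\mathbb E_0[q_1\mu^\star]=\frac1K\mathbb E_0\Big[\mu^\star\sum_jq_j\Big]=\frac1K\mathbb E_0\sum_jq_j\Delta_{1j}=\mathbb E\Delta_{11}.$$

The next lemma extends Proposition 4.1 of [A] to arbitrary segments.

**Lemma A.1.** *There is $c_0\in(0,1]$ such that, for scores $s,t$ bounded by $M_0$,*
$$\frac{L_K(s)+L_K(t)}2-L_K\Big(\frac{s+t}2\Big)\ge2c_0\,\sigma^2(s,t).$$
*Moreover, $\mathcal E_K(s)\asymp\mathrm{Err}_Q(s)$.*

*Proof.* Let $\Delta=s-t$ and $\varphi(\theta)=L_K(t+\theta\Delta)$. The second derivative of a log-sum-exp is the softmax variance. So $\varphi''(\theta)$ is the average of the left side of (3), with $a=2$, and its column counterpart. For $\theta\in[0,1]$, this gives
$$\varphi''(\theta)\asymp\mathbb E_Q\mathrm{Var}_Q(\Delta\mid X)+\mathbb E_Q\mathrm{Var}_Q(\Delta\mid Y).$$
By the Efron–Stein inequality and the law of total variance, the right side lies between $\mathrm{Var}_Q\Delta$ and $2\mathrm{Var}_Q\Delta$. This proves the first claim. For $t=s^\star$, (4) gives $\varphi'(0)=0$, and Taylor's formula proves the second. ∎

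The lower bound needs an estimate whose constant does not depend on the size of the score.

**Lemma A.2.** *Let $\|s^\star\|_\infty\le M_0$ and let $s$ be any bounded score. Put $\Delta=s-s^\star$ and $D=\|\Delta-\int\Delta(\cdot,y)P_Y(dy)\|_{L^1(Q)}$. Then $\mathrm{Err}_Q(s)\ge D^2$ and $\mathcal E_K(s)\ge c\min\{D^2,1\}$.*

*Proof.* The first claim follows from $\mathrm{Var}_Q\Delta\ge\mathbb E_Q\mathrm{Var}_Q(\Delta\mid X)\ge D^2$.

For the second, put $z_j=\Delta_{1j}-\mu^\star$ and $\zeta=\sum_j\pi^\star_{1j}|z_j|$. By (4), $\mathcal E_K(s)$ equals $\frac12\mathbb E\log\sum_j\pi^\star_{1j}e^{z_j}$ plus a column term, which is nonnegative by Jensen's inequality.

The positive and negative parts of $z$ both have $\pi^\star$-mean $\zeta/2$. Since $e^z=e^{z_+}+e^{-z_-}-1$,
$$\sum_j\pi^\star_{1j}e^{z_j}\ge2\cosh(\zeta/2)-1\ge\cosh(\zeta/2).$$
Also $\zeta\ge\sum_{j<l}\pi^\star_{1j}\pi^\star_{1l}|\Delta_{1j}-\Delta_{1l}|$, so (3) gives $\mathbb E\zeta\ge cD$. The function $\log\cosh$ is convex and increasing on $[0,\infty)$. Hence $\mathcal E_K(s)\ge\frac12\log\cosh(cD/2)$, which proves the claim. ∎

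## B Concentration and the oracle inequality

We use two inequalities for functions of independent variables.

**Exponential Efron–Stein inequality** (Boucheron et al., 2003, Theorem 2). Let $F$ be bounded, and let $F^{(l)}$ be its value after $Z_l$ is replaced by an independent copy. Put $V=\sum_l\mathbb E[(F-F^{(l)})^2\mid Z]$. For $0<\lambda<1$,
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\frac\lambda{1-\lambda}\log\mathbb Ee^{\lambda V}.$$

**Finner's inequality** (Finner, 1992). If $f_I\ge0$ depends only on $Z_I$, and $w_I\ge0$ satisfy $\sum_{I\ni i}w_I=1$ for all $i$, then
$$\mathbb E\prod_If_I^{w_I}\le\prod_I(\mathbb Ef_I)^{w_I}.$$

### B.1 Concentration of loss increments

Write $\xi(s)=\widehat L(s)-L_K(s)$.

**Lemma B.1.** *Let $s,t$ be bounded by $M_0$. For every balanced design:*

*(i) $|\xi(s)-\xi(t)|\le4\|s-t\|_\infty$;*

*(ii) replacing one pair changes $\xi(s)-\xi(t)$ by at most $C\|s-t\|_\infty/n$;*

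*(iii) $\log\mathbb Ee^{\lambda n\{\xi(s)-\xi(t)\}}\le C\lambda^2n\,\sigma^2(s,t)$ for $0<\lambda\le1/2$.*

*Proof.* Part (i) holds because log-sum-exp is 1-Lipschitz in the sup norm.

*Step 1: deleting a pair.* Put $\Delta=s-t-\mathbb E_Q(s-t)$ and $\sigma^2=\mathbb E_Q\Delta^2$. On the batch $\{1,\dots,K\}$,
$$F:=K\{\ell_K(s)-\ell_K(t)\}=\frac12\int_0^1\sum_i(\mu_i+\bar\mu_i-2\Delta_{ii})\,d\theta,$$
where $\mu_i,\bar\mu_i$ are the row and column softmax means of $\Delta$ under $t+\theta(s-t)$.

Let $F_l$ and $\mu_i^{-l}$ be the same expressions for the batch with pair $l$ deleted. For $i\ne l$,
$$\mu_i-\mu_i^{-l}=\pi_{il}(\Delta_{il}-\mu_i^{-l}).$$
All softmax weights are at most $C/K$, before and after deletion. Sum over $i\ne l$, add the term $i=l$, and treat columns likewise. The Cauchy–Schwarz inequality then gives
$$(F-F_l)^2\le CT_l,\qquad T_l=\Delta_{ll}^2+\frac1K\sum_j(\Delta_{lj}^2+\Delta_{jl}^2)+\frac1{K^2}\sum_{i,j}\Delta_{ij}^2.\tag{5}$$
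Since $F_l$ does not depend on $Z_l$, we get $|F-F^{(l)}|\le C\|s-t\|_\infty$. Now
$$n\{\xi(s)-\xi(t)\}=\sum_Iw_I\{F(Z_I)-\mathbb EF\},\tag{6}$$
and the batches containing a given pair have total weight one. This proves (ii).

*Step 2: one batch.* Let $\mathbb E_l$ integrate over $Z_l$. By (5), $V\le C\sum_l(T_l+\mathbb E_lT_l)$. Put $a(x)=\int\Delta(x,y)^2P_Y(dy)$ and $b(y)=\int\Delta(x,y)^2P_X(dx)$. For $j\ne l$,
$$\mathbb E_l\Delta_{jl}^2=a(X_j),\qquad\mathbb E_l\Delta_{lj}^2=b(Y_j),\qquad\mathbb E_l\Delta_{ll}^2\le e^{M_0}\sigma^2.$$
Therefore
$$V\le\frac C{K-1}\sum_{i\ne j}\{\sigma^2+\Delta_{ii}^2+a(X_i)+b(Y_i)+\Delta_{ij}^2\}=:\frac1{K-1}\sum_{i<j}u(Z_i,Z_j),$$
where $0\le u\le C$ and $\mathbb Eu\le C\sigma^2$. Finner's inequality with weight $1/(K-1)$ on each pair gives, for $0<\lambda\le1$,
$$\log\mathbb Ee^{\lambda V}\le\frac K2\log\mathbb Ee^{\lambda u}\le C\lambda K\sigma^2.$$
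The exponential Efron–Stein inequality yields $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2K\sigma^2$ for $\lambda\le1/2$.

*Step 3: the design.* Apply Finner's inequality to the exponential of (6), and use $\sum_Iw_I=n/K$. This proves (iii). ∎

### B.2 Chaining and proof of Theorem 4.1

**Lemma B.2.** *Let $\mathcal T$ be a class bounded by $M_0$, and let $\gamma\in(0,1]$. With probability at least $1-\eta$, all $s,t\in\mathcal T$ satisfy*
$$|\xi(s)-\xi(t)|\le\gamma\,\sigma^2(s,t)+\frac C\gamma\Big\{r_n(\mathcal T)+\frac{\log(e/\eta)}n\Big\}.$$

*Proof.* Put $v=\log(e/\eta)$. Choose $(\epsilon,\ell)$ attaining the infimum (1) for $\mathcal T$ up to $1/n$. Let $\epsilon_j=2^{-j}\epsilon$, and let $s_j$ be a nearest point to $s$ in a minimal $\epsilon_j$-net.

Apply Lemma B.1(iii) with $\lambda=c\gamma$, and take a union bound over ordered pairs in the coarsest net. Outside an event of probability $e^{-v}$,
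$$|\xi(s_0)-\xi(t_0)|\le\frac\gamma2\sigma^2(s_0,t_0)+C\,\frac{H(\epsilon)+v}{\gamma n}.$$
Here $\sigma^2(s_0,t_0)\le2\sigma^2(s,t)+8\epsilon^2$.

At level $j\ge1$ there are at most $e^{2H(\epsilon_j)}$ pairs $(s_j,s_{j-1})$, each at distance at most $3\epsilon_j$. By Lemma B.1(ii) and McDiarmid's inequality, outside an event of probability $2e^{-v-j}$ they all satisfy
$$|\xi(s_j)-\xi(s_{j-1})|\le C\epsilon_j\sqrt{(H(\epsilon_j)+v+j)/n}.$$
Finally, $|\xi(s)-\xi(s_\ell)|\le4\epsilon_\ell$. Sum these bounds and use $\epsilon\sqrt{v/n}\le\epsilon^2+v/n$. The failure probabilities add up to less than $e^{1-v}=\eta$. ∎

*Proof of Theorem 4.1.* (a) By Lemma A.1, $\sigma^2(s,t)\le C\{\mathcal E_K(s)+\mathcal E_K(t)\}$. Lemma B.2, with $c\gamma$ in place of $\gamma$, gives for all $s,t\in\mathcal S$
$$\mathcal E_K(t)\le\mathcal E_K(s)+\widehat L(t)-\widehat L(\widehat s)+\frac\gamma3\{\mathcal E_K(s)+\mathcal E_K(t)\}+\frac{C\rho}\gamma.$$
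Rearrange, using $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$.

(b) Let $\mathcal T=\{(s+t)/2:s,t\in\mathcal S\}$. It contains $\mathcal S$ and has entropy at most $2H$, so $r_n(\mathcal T)\le2r_n(\mathcal S)$. Work on the event of Lemma B.2 with $\gamma=c_0/4$, and call its remainder $R\le C\rho$. By Lemma A.1, every $t\in\mathcal S$ satisfies
$$G(t):=\frac{\widehat L(\widehat s)+\widehat L(t)}2-\widehat L\Big(\frac{\widehat s+t}2\Big)\ge c_0\,\sigma^2(\widehat s,t)-R.$$
Up to a positive factor and an additive constant, the criterion defining $\widehat t$ is
$$\widehat L\Big(\frac{\widehat s+t}2\Big)+\frac{G(t)}2=\frac{\widehat L(\widehat s)+\widehat L(t)}2-\frac{G(t)}2.$$
Use the left form at $\widehat t$ and the right form at any $s\in\mathcal S$. Since $\widehat L(\widehat s)\le\widehat L(s)$,
$$\widehat L(\widetilde s)\le\widehat L(s)-\frac{c_0}2\{\sigma^2(\widehat s,\widehat t)+\sigma^2(\widehat s,s)\}+R\le\widehat L(s)-\frac{c_0}4\sigma^2(\widetilde s,s)+R.$$
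The deviation bound for the pair $(\widetilde s,s)$ now gives $L_K(\widetilde s)\le L_K(s)+2R$. ∎

## C ReLU networks and minimax rates

Constants may now depend on $(\alpha,d_X,d_Y,M)$, and those in statistical bounds also on $M_0$. By symmetry, assume $d_X=k$. We write $m=2^J$.

### C.1 A multilevel expansion

Let $q=\lceil\alpha\rceil$. On $[0,1]^{d'}$, let $\mathcal V_j$ be the continuous functions that are polynomials of degree at most $q$ in each variable on every dyadic cube of side $2^{-j}$. These spaces are nested.

We use the tensor Lagrange basis at equally spaced nodes, so that coefficients are nodal values. This basis has at most $C2^{jd'}$ elements. They are bounded by $C$, and at most $C$ of them are nonzero at any point. By equivalence of norms on each cube, the coefficient vector of $u\in\mathcal V_j$ has squared Euclidean norm at most $C2^{jd'}\|u\|_{L^2}^2$.

Define $\Pi_ju\in\mathcal V_j$ in the manner of Clément (1975). For each node, fix a level-$j$ cube containing it. Project $u$ in $L^2$ onto the above polynomials on that cube, and evaluate at the node. Put $D_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$.

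**Lemma C.1.** *The operators $\Pi_j$ are uniformly bounded on $L^\infty$ and $L^2$, and*
$$\|u-\Pi_ju\|_\infty+\|D_ju\|_\infty\le C2^{-j\alpha}\|u\|_{C^\alpha}.$$
*If $\alpha$ is an integer, then also $\sum_{j\ge0}4^{j\alpha}\|D_ju\|_{L^2}^2\le C\|u\|_{C^\alpha}^2$.*

*Proof.* For a level-$j$ cube $A$, let $A^*$ be the box formed by the level-$j$ cubes that meet $A$. On $A$, the function $|\Pi_ju|$ is at most $C$ times the average of $|u|$ over $A^*$. This gives boundedness. If $u$ is a polynomial of degree at most $q$ on $A^*$, then $\Pi_ju=u$ on $A$. Taylor's theorem therefore gives the sup-norm bound, and the Bramble–Hilbert lemma gives
$$\|u-\Pi_ju\|_{L^2}\le C2^{-j(q+1)}\|u\|_{H^{q+1}}.$$

If $\alpha=q$, the derivatives of order $\alpha-1$ are Lipschitz. So $u$ extends to $H^\alpha(\mathbb R^{d'})$ with norm at most $C\|u\|_{C^\alpha}$. Split its Fourier transform at $\langle\omega\rangle:=1+|\omega|=2^j$. Use the last display for the low frequencies and $L^2$ boundedness for the high ones:
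$$\|u-\Pi_ju\|_{L^2}^2\le C\int\min\{1,(2^{-j}\langle\omega\rangle)^{2\alpha+2}\}\,|\widehat u(\omega)|^2\,d\omega.$$
After multiplication by $4^{j\alpha}$, the minima sum over $j$ to at most $C\langle\omega\rangle^{2\alpha}$. The last claim follows. ∎

Let $U_i(x)$ and $V_j(y)$ be the vectors of basis functions on $\mathcal X$ and $\mathcal Y$. For $\|h\|_{C^\alpha}\le M$, define matrices $\Theta_{ij}$ by $D_i^XD_j^Yh=U_i^\top\Theta_{ij}V_j$. The operators in $x$ and $y$ commute, so Lemma C.1 gives
$$\|\Theta_{ij}\|_{\max}\le C_02^{-\alpha\max(i,j)},\qquad\Big\|h-\sum_{i,j\le J}U_i^\top\Theta_{ij}V_j\Big\|_\infty\le Cm^{-\alpha}.\tag{7}$$

Round the entries of $\Theta_{ij}$ toward zero to multiples of
$$\delta_{ij}=m^{-\alpha}2^{i+j-2J},\tag{8}$$
and call the result $\Theta'_{ij}$. Since $\sum_{i,j\le J}\delta_{ij}\le4m^{-\alpha}$, the second bound in (7) persists. The entries of $\Theta'_{ij}/\delta_{ij}$ are integers of absolute value at most $C2^{(\alpha+1)(2J-i-j)}$. Each therefore has at most $C(1+2J-i-j)$ binary digits.

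### C.2 Encoders with few weights and small norms

Say that a network has *size $N$* if it has depth at most $C$ and at most $CN$ nonzero parameters, each bounded by $m^C$. Signals pass through layers by $t=t_+-(-t)_+$. Thus sizes add under parallel combination and under a bounded number of compositions. After idle neurons are deleted, the hidden width is at most the number of nonzero parameters.

The two tools below are known. Part (i) follows Yarotsky (2017) and Lu et al. (2021), and part (ii) is due to Lupanov (1956).

**Lemma C.2.** *(i) For fixed $b>0$, the product of a fixed number of inputs in $[-m^b,m^b]$ can be computed to error $m^{-b}$ by a network of size $\sqrt m$. The same accuracy and size are possible for each basis function of level at most $J$.*

*(ii) For every integer $t\ge1$, an $a\times b$ zero-one matrix is a product of two zero-one matrices with at most $\lceil b/t\rceil(t2^t+a)$ ones in total.*

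*Proof.* (i) Let $N=\lceil\sqrt m\rceil$ and $\varphi(z)=z(1-z)$. Let $\varphi_N$ be its linear interpolant on the grid of mesh $1/N$. Let $T$ be the zigzag map sending each grid interval linearly onto $[0,1]$. Both are shallow networks with $O(N)$ parameters, and on $[0,1]$
$$\varphi=\varphi_N+N^{-2}\varphi\circ T.$$
Iterating this identity $\ell$ times approximates $\varphi$, and hence $z^2$, to error $m^{-\ell}$. With $\ell$ a large constant, rescaling and polarization give products of two inputs. Iteration gives longer products.

Let $\lambda_0,\dots,\lambda_q$ be the Lagrange polynomials on $[0,1]$, and let $\mathrm{cl}$ denote clipping to $[0,1]$. Each univariate basis function is $\lambda_l(\mathrm{cl}(2^jz-a))$ with $0<l<q$, or $\lambda_0(\mathrm{cl}|2^jz-a|)$, for an integer $a$. So every basis function is a product of boundedly many bounded piecewise-linear functions, each with $O(1)$ pieces.

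(ii) Split the columns into groups of at most $t$. The first map computes all subset sums within each group. The second adds, for each row, one subset sum from each group. ∎

**Lemma C.3.** *For $J\ge1$ and $\|h\|_{C^\alpha}\le M$, there are networks $u$ on $\mathcal X$ and $v$ on $\mathcal Y$, of size $m^d/J$ and with at most $C_1m^k$ outputs, such that*
$$\|\langle u,v\rangle-h\|_\infty\le Cm^{-\alpha},\qquad\sup_x\|u(x)\|_2^2\le C_1\Gamma_J,\qquad\sup_y\|v(y)\|_2^2\le C_1\Gamma_J.$$

*Proof. Step 1: factorization.* Put $G_i(y)=\sum_{j\le J}\Theta_{ij}V_j(y)$, and define $G_i'$ likewise from $\Theta'$. For weights $\omega_i>0$, set
$$u^\circ=(\omega_i^{1/2}U_i)_{i\le J},\qquad v^\circ=(\omega_i^{-1/2}G'_i)_{i\le J}.$$
These vectors have $O(m^k)$ coordinates. They satisfy $\|\langle u^\circ,v^\circ\rangle-h\|_\infty\le Cm^{-\alpha}$ and $\|u^\circ\|_2^2\le C\sum_i\omega_i$.

*Step 2: norms.* The vector $G_i(y)$ lists the coefficients of $D_ih_y$, where $h_y=(\Pi_J^Yh)(\cdot,y)$. The function $h_y$ is an integral of slices $h(\cdot,y')$ against a signed measure of total variation at most $C$. Hence $\|h_y\|_{C^\alpha}\le C$. By the coefficient bound in Appendix C.1 and by (8),
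$$\|G_i'(y)\|_2\le C2^{ik/2}\big(\|D_ih_y\|_{L^2}+m^{-\alpha}2^{i-J}\big)\le C2^{i(k/2-\alpha)}.\tag{9}$$

Unless $2\alpha=k$ is even, take $\omega_i=2^{i(k/2-\alpha)}$. Both squared norms are then at most $C\sum_{i\le J}\omega_i\le C\Gamma_J$.

If $2\alpha=k$ is even, then $\alpha$ is an integer. The first inequality in (9) and the last part of Lemma C.1 give $\sum_i\|G_i'(y)\|_2^2\le C$. Taking $\omega_i=J^{-1/2}$ makes both squared norms at most $C\sqrt J$.

*Step 3: the linear map.* Expand the positive and negative parts of $\Theta'_{ij}/\delta_{ij}$ in binary. This writes $\Theta'_{ij}$ as a linear combination of at most $C(1+2J-i-j)$ zero-one matrices. Factor each by Lemma C.2(ii) with $t=\lceil J/4\rceil$, and absorb the scalar coefficients into the second map.

The map $(V_j)_j\mapsto v^\circ$ is then computed exactly. The number of weights is at most
$$C\sum_{i,j\le J}(1+2J-i-j)\Big(\frac{2^{jd_Y}}J+1\Big)\big(\sqrt m+2^{id_X}\big)\le\frac{Cm^d}J+CJ^3m^{d-1/2}\le\frac{Cm^d}J,$$
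where we used $d_X,d_Y\le d-1$.

*Step 4: the features.* Approximate all $O(m^{d-1})$ basis functions to error $m^{-b}$ by Lemma C.2(i). This has total size $m^{d-1/2}$. The linear maps applied to the features have norm at most $m^C$, with $C$ independent of $b$. For a large constant $b$, the resulting $u,v$ therefore satisfy the same bounds as $u^\circ,v^\circ$, with larger constants. ∎

**Lemma C.4.** *There is $J_0$ such that the following holds for $J\ge J_0$ and $\|h\|_{C^\alpha}\le M$. Networks of size $m^d/J$ produce a score $s$ with $\|s-h\|_\infty\le Cm^{-\alpha}\le1$ in each of these forms:*

*(i) a joint-input network;*

*(ii) an inner product in dimension at most $C_1m^k$;*

*(iii) a normalized score in dimension at most $C_1m^k+2$, at any temperature $\tau\le\min\{1,1/(2C_1\Gamma_J)\}$, with $\|f\|_2,\|g\|_2\ge1/2$.*

*Proof.* Part (ii) is Lemma C.3. For (i), append $O(m^k)$ product networks, of total size $m^{k+1/2}\le m^{d-1/2}$.

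For (iii), note that $2\tau\|u(x)\|_2^2\in[0,1]$. Compute this number to error $m^{-\alpha}$ with a network of size $m^{k+1/2}$, and clip it to $[0,1]$. The function $z\mapsto\sqrt{1-z/2}$ is smooth on $[0,1]$. By Lemmas C.1 and C.2(i) in dimension one, it can be computed to error $Cm^{-\alpha}$ with size $m^{3/2}\le m^{d-1/2}$.

We obtain $a(x)$ with $|a(x)^2+\tau\|u(x)\|_2^2-1|\le Cm^{-\alpha}$. Construct $b(y)$ from $v$ in the same way, and put
$$f=(\sqrt\tau\,u,\ a,\ 0),\qquad g=(\sqrt\tau\,v,\ 0,\ b).$$
Both norms are $1+O(m^{-\alpha})$. The normalized score is $\langle u,v\rangle/(\|f\|_2\|g\|_2)=h+O(m^{-\alpha})$, uniformly in $\tau$. ∎

### C.3 Proofs of Theorems 4.2 and 4.3

*Complexity.* Under (2), there are at most $n^{CS}$ choices of architecture and support. Fix one. Since the depth is constant, induction over layers shows that network outputs are bounded by $n^C$ and are $n^C$-Lipschitz in the parameters.

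The scores are then $n^C$-Lipschitz on the set of admissible parameters. This uses $\tau\ge1/n$ and, for $\mathcal S_{\cos}$, the inequality
$$\Big\|\frac a{\|a\|_2}-\frac b{\|b\|_2}\Big\|_2\le\frac{2\|a-b\|_2}{\|a\|_2}.$$
Divide the parameter box into cubes of side $n^{-C-1}$, and choose one admissible point in each cube that has one. This gives $H(1/n)\le CS\log n$. Taking $(\epsilon,\ell)=(1/n,0)$ in (1) yields $r_n(\mathcal S)\le C\psi_n$ for all three classes.

*Approximation.* Let $J\ge J_0$ be the largest integer satisfying
$$\text{(a) }2^J\le n^{1/(2\alpha+d)},\qquad\text{(b) }C_12^{Jk}+2\le p,\qquad\text{(c) }2C_1\Gamma_J\tau\le1.$$
We impose (b) only for dual encoders and (c) only for $\mathcal S_{\cos}$. Choose $n_0,\tau_0$ so that (a) and (c) hold at $J_0$.

Suppose (b) fails at $J_0$, so that $p\le C$. In Theorem 4.2 this is excluded by increasing $n_0$. In Theorem 4.3 the claim is then immediate: the class is nonempty because it contains $0$, and every member has error at most $4M_0^2$.

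Otherwise apply Lemma C.4 to $h=s^\star$. For $\mathcal S_{\rm IP}$, multiply one encoder by $\tau$. Pad the outputs with zeros. The sequence $2^{Jd}/J$ is increasing, so (a) shows that the networks fit (2) for large $L$ and $A_0$. The score is bounded by $M+1\le M_0$, and hence belongs to $\mathcal S$. By Lemma A.1, $\inf_{\mathcal S}\mathcal E_K\le C4^{-J\alpha}$.

One of the imposed conditions fails at $J+1$. Failure of (a), (b) or (c) bounds $4^{-J\alpha}$ by $C\psi_n$, $Cp^{-2\alpha/k}$ or $C\Phi(C\tau)$, respectively. Condition (c) never fails when $2\alpha>k$. Theorem 4.1(a), with $t=\widehat s$ and $\gamma=1$, and Lemma A.1 complete both proofs. ∎

### C.4 Proof of the minimax lower bound

The term $\psi_n$ is Theorem 4.6 of [A], quoted in Section 4.2. For each of the other two terms, we construct a law whose PMI is far from every admissible score. The maximum of the three bounds is at least a third of their sum.

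Testing a factorization against a Hadamard matrix is standard; see Linial et al. (2007). At $2\alpha=k$ we apply this test at many scales simultaneously.

*Step 1: kernels.* Daubechies (1988) constructs compactly supported orthonormal wavelets of any finite smoothness. An integer shift and a dyadic dilation give $\chi\in C^q(\mathbb R)$, supported in $[0,1]$ and of mean zero, such that the functions $2^{j/2}\chi(2^j\cdot-a)$ are orthonormal.

For each dyadic cube $A\subset[0,1]^k$, let $e_A$ be the corresponding tensor product. We regard it as a function of $x$, or of the first $k$ coordinates of $y$. These functions have mean zero and are orthonormal across all levels. Level $j$ has $N_j=2^{jk}$ cubes.

Given $J\ge1$, we choose a set of levels $\mathcal J$ and an integer $E$ in one of three ways.

- (I) For any $\alpha$: $\mathcal J=\{J\}$ and $E=1$.
- (II) For $2\alpha=k$ odd: $\mathcal J=\{2J+1,\dots,3J\}$ and $E=1$.
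- (III) For $2\alpha=k$ even and $J$ a power of two: $\mathcal J=\{2J+1,\dots,3J\}$ and $E=J$.

Cut $[0,1]^k$ into $E$ equal slabs along the first coordinate. For $j\in\mathcal J$, group the level-$j$ cubes by slab. Define an orthogonal $N_j\times N_j$ matrix $O_j$ by blocks. Block $(a,b)$ is $\sqrt{E/N_j}$ times a Hadamard matrix of order $N_j/E$ if $a-b\equiv j\pmod E$, and is zero otherwise. These orders are powers of two, so the Hadamard matrices exist.

For a small constant $\kappa>0$, put
$$T_j=\sum_{A,A'}O_j(A,A')\,e_A(x)e_{A'}(y),\qquad h_j=\frac{2^{-j\alpha}}{\sqrt{EN_j}}\,T_j,$$
$$T=\sum_{j\in\mathcal J}T_j,\qquad h=\kappa\sum_{j\in\mathcal J}h_j.$$
As an integral operator, $T$ has norm one. At each point at most one term of $T_j$ is nonzero, so
$$\|\partial^\nu h_j\|_\infty\le C2^{j(|\nu|-\alpha)}\qquad\text{for }|\nu|\le r+1.\tag{10}$$

*Step 2: the law.* We claim that $\|h\|_{C^\alpha}\le C\kappa$. For $|\nu|\le r$, the bounds (10) are summable in $j$. For $|\nu|=r$, the increment of $\partial^\nu h_j$ over distance $t$ is at most
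$$C\min\{2^{-j\beta},\,2^{j(1-\beta)}t\}.$$
This is at most $Ct^\beta$, which settles (I). In (II) we have $\beta=1/2$, and summing two geometric series again gives $Ct^\beta$.

In (III) we have $\beta=1$. The levels in $\mathcal J$ are distinct modulo $E$, so different $h_j$ occupy different products of slabs. Their derivatives of order $r+1$ vanish on the boundaries of these products. At each point at most one of them contributes, and (10) proves the claim.

For small $\kappa$, the function $1+h$ is a probability density with uniform marginals. Let $P$ be its law, so that $s^\star=\log(1+h)$. The power series of the logarithm and the inequality $\|uv\|_{C^\alpha}\le C\|u\|_{C^\alpha}\|v\|_{C^\alpha}$ give $\|s^\star\|_{C^\alpha}\le C\kappa\le M$.

Put $j_+=\max\mathcal J$. Since $j_+\le2\min\mathcal J$,
$$\|s^\star-h\|_\infty\le\|h\|_\infty^2\le C\kappa^22^{-\alpha j_+}.\tag{11}$$

*Step 3: the embedding dimension.* Use (I) with the smallest $J$ such that $N_J\ge2(p+1)$. The kernel $h$ has $N_J$ singular values equal to $\kappa2^{-J\alpha}N_J^{-1/2}$. For $s\in\mathcal C(p,\tau)$ and $a\in\mathbb R$, the kernel $s-a$ has rank at most $p+1$. The Schmidt–Eckart–Young theorem gives
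$$\|s-a-h\|_{L^2}\ge\kappa2^{-J\alpha}/\sqrt2.$$
For small $\kappa$, (11) then yields $\mathrm{Err}_Q(s)\ge c4^{-J\alpha}\ge cp^{-2\alpha/k}$.

*Step 4: the temperature.* There is nothing to prove if $2\alpha>k$. Use (I) if $2\alpha<k$, and (II) or (III) if $2\alpha=k$. In each case,
$$\int Th=\kappa\sum_{j\in\mathcal J}2^{-j\alpha}\sqrt{N_j/E}=\kappa\Gamma_J,\qquad\|T\|_\infty\le C\sqrt E\,2^{kj_+/2}\le C\,\Gamma_J2^{\alpha j_+}.$$
On the other hand, $T$ has operator norm one. For every $p$ and $s=\langle f,g\rangle/\tau\in\mathcal C(p,\tau)$,
$$\Big|\int Ts\Big|\le\frac1\tau\sum_{l=1}^p\|f_l\|_{L^2}\|g_l\|_{L^2}\le\frac1\tau.$$

Take the smallest allowed $J$ with $\kappa\Gamma_J\ge4/\tau$. By (11), for small $\kappa$,
$$\int T(s^\star-s)\ge\kappa\Gamma_J-\frac1\tau-C\kappa^2\Gamma_J\ge\frac{\kappa\Gamma_J}2.$$
Since $\int T(x,y)\,dy=0$, subtracting a function of $x$ from $s^\star-s$ leaves this integral unchanged. The quantity $D$ of Lemma A.2 therefore satisfies
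$$D\ge\frac{\kappa\Gamma_J}{2\|T\|_\infty}\ge c\,2^{-\alpha j_+}.$$
By that lemma, applied with $M_0=M$, both $\mathrm{Err}_Q(s)$ and $\mathcal E_K(s)$ are at least $c4^{-\alpha j_+}$.

Minimality of $J$ gives $\Gamma_J\le C/\tau$. In the three cases, this says respectively
$$2^{j_+}\le C\tau^{-2/(k-2\alpha)},\qquad j_+\le C/\tau,\qquad j_+\le C/\tau^2.$$
Hence $4^{-\alpha j_+}\ge c\,\Phi(c\tau)$, which completes the proof of Theorem 4.4. ∎

## D Proof of Proposition 4.6

*Step 1: statistical error.* Let $\mathcal S$ be the class of admissible $s_\Theta$, and let $m=2^J$. Its members are bounded by $C\sum_{i,j\ge0}2^{-\alpha\max(i,j)}\le C$, so Assumption 3.1 holds with a constant $M_0$. By (7) and Lemma A.1, $\inf_{\mathcal S}\mathcal E_K\le Cm^{-2\alpha}$.

Put $\epsilon=Cm^{-\alpha}$. Rounding toward zero to multiples of $2^{-l}\delta_{ij}$ gives a $2^{-l}\epsilon$-net, so
$$H(2^{-l}\epsilon)\le C\sum_{i,j\le J}2^{id_X+jd_Y}(1+l+2J-i-j)\le C(1+l)m^d.$$
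Letting $\ell\to\infty$ in (1) yields $r_n(\mathcal S)\le C(m^{-2\alpha}+m^d/n)\le C\psi_n$.

*Step 2: optimization error.* We use the incremental-gradient argument of Nedić & Bertsekas (2001). Condition on the data. Let $\widehat L$ be the loss of the complete design, and let $\Theta^\circ$ minimize it over the box.

In the Frobenius norm, the box has squared diameter at most $Cm^d$. Each batch loss $\ell_t$ is convex in $\Theta$ and $G$-Lipschitz, where
$$G=2\sup\|U\|_2\,\sup\|V\|_2\le C(J+1).$$
With step size $\lambda$, the projected update satisfies
$$\ell_t(\Theta_t)-\ell_t(\Theta^\circ)\le\frac{\|\Theta_t-\Theta^\circ\|_F^2-\|\Theta_{t+1}-\Theta^\circ\|_F^2}{2\lambda}+\frac{\lambda G^2}2.$$

An epoch has $N=n/K$ steps. Replacing $\Theta_t$ on the left by the first iterate of its epoch therefore costs at most $N\lambda G^2$. Given the earlier epochs, each batch is a uniform $K$-subset. So its expected losses at that first iterate and at $\Theta^\circ$ are the corresponding values of $\widehat L$.

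Average over all $n^2N$ steps, and use convexity and $\lambda=1/(nN)$:
$$\mathbb E\{\widehat L(s_{\overline\Theta})-\widehat L(s_{\Theta^\circ})\}\le\frac{Cm^d}{\lambda n^2N}+2N\lambda G^2\le\frac{Cm^d}n\le C\psi_n.$$

*Step 3: conclusion.* Theorem 4.1(a) holds for all $t\in\mathcal S$ simultaneously, so it applies to $s_{\overline\Theta}$. Take $\gamma=1$, integrate its tail bound, and insert Steps 1 and 2. This gives $\mathbb E\,\mathcal E_K(s_{\overline\Theta})\le C\psi_n$, and Lemma A.1 finishes the proof. ∎
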